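\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\K}{\mathbb{K}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Tup}{\mathrm{Tup}}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\Vert #1\Vert}

\title{\bf Junction Trees Are Nearly Optimal Consistency Tests\\ and Monotone Linear Programs on Fixed Schemas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Atserias and Kolaitis showed that, on an acyclic schema, the global consistency of relations over a positive commutative monoid $\K$ is captured by local equations solved in the free cover of $\K$. We ask how large such a system must be on an arbitrary schema, if it may use any auxiliary variables and any equations between sums of variables. Fix a schema with $n$ attributes. For given finite domains, let $T$ be the size of the largest table in a best junction tree. The junction tree gives a system of size $O(T)$ over the free cover. We prove that size $\Omega(T/\log^{3n}T)$ is necessary for every $\K$ and every cover that preserves supports, including the free cover and $\K$ itself. This holds even if the system only has to reject the non-empty collections whose supports have an empty join. Thus the exact exponent in the domain size is the treewidth plus one.

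The proof also determines the exponent of monotone linear programs with unrestricted real coefficients. For every fixed graph of treewidth $k\geq 2$, the smallest such program that detects a colored copy of it, with $d$ vertices per color, has size $d^{k+1-o(1)}$. For fixed $k\geq3$, detecting a $k$-clique in an $N$-vertex graph takes monotone linear programs of size $N^{k-o(1)}$, and monotone span programs of size $\Theta(N^k)$ over every field.
\end{abstract}

\section{Introduction}

Acyclicity marks the schemas on which local consistency implies global consistency. This was shown for probability distributions by Vorob'ev~\cite{Vor62}, for relations by Beeri, Fagin, Maier, and Yannakakis~\cite{BFMY83}, and for bags by Atserias and Kolaitis~\cite{AK21}. The last two authors then considered relations annotated in an arbitrary positive commutative monoid $\K$~\cite{AK23}. They found that pairwise consistency can be too weak even on an acyclic schema, and that the remedy is to solve its equations in the \emph{free cover} of $\K$, a free commutative monoid that maps onto~$\K$.

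This suggests a general question. Pairwise consistency up to the free cover is one particular system of equations with auxiliary variables. Could some other small system, not necessarily local, capture global consistency on a cyclic schema? The standard solution is to pass to a junction tree and introduce a table for each of its bags. Let $T$ be the size of the largest table, minimized over all junction trees. If all domains have $d$ elements and the schema has treewidth $k$, then $T=d^{k+1}$.

Our main result says that this solution is optimal up to a polylogarithmic factor. Call a system of equations a \emph{test} if it accepts all globally consistent collections and rejects the non-empty ones whose supports have an empty join. For every schema with $n$ attributes, all finite domains, every $\K$, and every cover that preserves supports, each test has size at least $c_nT/\log^{3n}T$. Here $c_n>0$ depends only on $n$, and the equations contain no constants from the monoid. In particular, a schema has tests of almost linear size up to the free cover, for all choices of domains, precisely when it is acyclic.

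The cover is what makes the question difficult. The free cover of the Boolean monoid is the monoid of natural numbers. Hence, already for ordinary relations, a test up to the free cover amounts to a \emph{monotone linear program} in the sense of de Oliveira Oliveira and Pudl\'ak~\cite{OP19}. These programs simulate monotone circuits, real monotone span programs, and extended formulations, and they can be superpolynomially smaller than the first two. We determine their exponent for the colored subgraph problem of every fixed graph that is not a forest. For fixed $k\geq3$, the exponent of $k$-clique is $k$. An algebraic form of the argument gives the tight bound $\Theta(N^k)$ for monotone span programs for $k$-clique over every field.

Tight exponents were known in weaker models. Alon and Boppana~\cite{AB87} proved the bound $\Omega(N^k/\log^kN)$ for monotone circuits for $k$-clique. Komarath, Pandey, and Rahul~\cite{KPR22} showed that treewidth plus one is the exponent of monotone arithmetic circuits for homomorphism polynomials, and Fan, Koutris, and Zhao~\cite{FKZ24} gave tight bounds for semiring circuits in terms of the number of tuples. Aboulker et al.~\cite{AFH19} related treewidth to the extension complexity of correlation polytopes. For monotone span programs, Beimel, G\'al, and Paterson~\cite{BGP97} proved $\Omega(N^5)$ for $6$-clique, and Pitassi and Robere~\cite{PR18} proved exponential bounds by lifting. For monotone linear programs, Sheshadri~\cite{She26} proved exponential bounds when the bit length of the coefficients is charged. When only the dimensions are charged, as they are here, an explicit superpolynomial bound was requested in~\cite[Open Problem~1]{OP19}; see also~\cite{Hru20,Par26}. Such a bound follows from ours by letting $k$ grow, but our subject is the exact exponent.

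The proof starts as lifting arguments for extended formulations do~\cite{CLRS16,KMR17}. We color the domain values at random, and use a locally consistent but unsatisfiable pattern of colors to form a signed combination of solutions of the test. This combination is close to a solution that the test should reject. Being close is of no use, because a test must reject a collection only when certain entries are exactly zero. The main new ingredient is a cancellation lemma (Lemma~\ref{lem:cancel}). It removes the errors by small multiplicative corrections, whatever the coefficients of the test are. It works for any fixed number of colors without loss in the exponent. This is essential: with two colors, constraints on pairs form a 2-CNF, which can be refuted by looking at three attributes at a time.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Schemas and Tuples}
A \emph{schema} is a hypergraph $H$ whose non-empty hyperedges cover a set $V$ of $n$ attributes. Each $v\in V$ has a finite non-empty domain $\Dom(v)$. We take the domains to be disjoint, and call the elements of their union $\Omega$ \emph{values}. For $I\subseteq V$, a tuple in $\Tup(I)$ is a set consisting of one value for each attribute in $I$. Thus $\alpha\subseteq\beta$ means that $\beta$ extends $\alpha$, and $\beta[I]$ denotes a projection. We write $J=\Tup(V)$. For $q:J\to\R^{\geq0}$ we put $q(\alpha)=\sum_{t\supseteq\alpha}q(t)$ and $\norm q=q(\emptyset)$. Logarithms are in base two.

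\paragraph{Monoids and Covers}
A commutative monoid $\K$ is \emph{positive} if $a+b=0$ implies $a=b=0$. All monoids have at least two elements. We write $a\sqsubseteq b$ if $a+c=b$ for some $c$. A \emph{$\K$-relation} over $X$ is a map $\Tup(X)\to\K$, and its marginals are formed by summation. A collection $(R_X)_{X\in H}$ is \emph{globally consistent} if its members are marginals of one $\K$-relation over $V$. It is \emph{strongly inconsistent} if some $R_X$ is non-zero but no $t\in J$ has $R_X(t[X])\neq0$ for all $X$. This is the analogue of strong contextuality~\cite{AB11}.

A \emph{cover} is a surjective homomorphism $\pi:\K^*\to\K$ from a positive commutative monoid. It \emph{preserves supports} if $\pi^{-1}(0)=\{0\}$. The identity preserves supports. So does the \emph{free cover}, in which $\K^*$ is freely generated by the non-zero elements of $\K$. A monoid has the \emph{transportation property} if any two finite sequences with the same sum are the row sums and the column sums of a matrix. We use three facts from~\cite[Theorem~3, Propositions~9 and~10]{AK23}.
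\begin{enumerate}\itemsep=0pt
\item[(F1)] Over a monoid with the transportation property, a collection on an acyclic schema is globally consistent if every two members have the same marginal on their common attributes.
\item[(F2)] Free commutative monoids have the transportation property.
\item[(F3)] For every cover, the globally consistent collections over $\K$ are exactly the images of those over $\K^*$.
\end{enumerate}

\paragraph{Junction Trees}
A \emph{junction tree}, or tree decomposition, of $H$ is a tree of sets of attributes, called \emph{bags}, such that each hyperedge lies in a bag and the bags containing any given attribute form a subtree. These are also the tree decompositions of the \emph{primal graph}, in which two attributes are adjacent if they share a hyperedge. Every clique of this graph lies in a bag. The schema is \emph{acyclic} if it has a junction tree whose bags are its hyperedges. Its \emph{table size} is
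\[
T=\min_{\text{junction trees}}\ \max_{\text{bags }I}\ |\Tup(I)|.
\]
A set $I\subseteq V$ is \emph{small} if $|\Tup(I)|<T$, and \emph{large} otherwise. A tuple is small or large according to its set of attributes. Subsets of small sets are small.

We need the theorem of Seymour and Thomas~\cite{ST93}: if a graph $G$ has treewidth at least $k$, then one can choose a connected component $C(I)$ of $G-I$ for every set $I$ of at most $k$ vertices, so that $I\subseteq I'$ implies $C(I')\subseteq C(I)$.

\paragraph{Functions on Product Spaces}
Let $\Sigma$ be a set of $\sigma\geq2$ \emph{colors}, and let $A$ be a finite set. Averages and norms $\norm{\cdot}_b$ on $\Sigma^A$ refer to the uniform distribution. Let $\E_a$ average over coordinate $a$. A function $f$ is \emph{centered} in $a$ if $\E_af=0$. Every $f:\Sigma^A\to\R$ is the orthogonal sum of its components
\[
f^{=B}=\prod_{a\in B}(\Id-\E_a)\prod_{a\notin B}\E_a\,f\qquad(B\subseteq A).
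\]
The General Hypercontractivity Theorem~\cite[Chapter~10]{OD14} implies that, for every $b>2$,
\begin{equation}\label{eq:hyper}
\norm f_b^2\leq\sum_{B\subseteq A}(\sigma b)^{|B|}\,\norm{f^{=B}}_2^2 .
\end{equation}
A \emph{coloring} is a map $g:\Omega\to\Sigma$. It gives each $\alpha\in\Tup(I)$ a pattern $g(\alpha)\in\Sigma^I$.

\section{Consistency Tests over Monoids}\label{sec:tests}

An \emph{input tuple} is a tuple over a hyperedge of $H$.

\begin{definition}
A \emph{system} $\Phi$ for $H$ consists of finitely many variables, including an \emph{input} $x_\beta$ for each input tuple $\beta$, and finitely many equations between sums of variables. Repeated summands and empty sums are allowed. The \emph{size} of $\Phi$ is the number of variables plus the number of equations.

The system \emph{accepts} a collection $(R_X)_{X\in H}$ up to a cover $\pi:\K^*\to\K$ if it has a solution in $\K^*$ with $\pi(x_\beta)=R_X(\beta)$ for all $X\in H$ and $\beta\in\Tup(X)$. It is a \emph{test} up to the cover if it accepts every globally consistent collection and no strongly inconsistent one. A test is \emph{exact} if it accepts only globally consistent collections.
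\end{definition}

\begin{example}
Each level of $k$-wise consistency is a system, whose auxiliary variables are the entries of the witnesses. For a system that is not local, take a monotone circuit that decides whether the join is non-empty. Introduce a variable for each gate, and require that it be at most the conjunction or disjunction of its arguments. Require also that every input be at most the output. Over the Boolean monoid, $a\leq b$ is the equation $a+b=b$. The result is a test up to the identity cover.
\end{example}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every $n$ there are $c_n,C_n>0$ with the following property. Let $H$ be a schema with $n$ attributes, finite domains, and table size $T$. Let $\pi:\K^*\to\K$ be a cover of a positive commutative monoid.
\begin{enumerate}\itemsep=0pt
\item If $\K^*$ has the transportation property, then $H$ has an exact test up to $\pi$ of size at most $C_nT$.
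\item If $\pi$ preserves supports and $T\geq2$, then every test for $H$ up to $\pi$ has size at least $c_nT/\log^{3n}T$.
\end{enumerate}
Both parts apply to the free cover of every positive commutative monoid.
\end{theorem}

\subsection{Junction Trees are Always Sufficient}

The first part is a direct consequence of~\cite{AK23}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Take an optimal junction tree. After merging each bag into a neighbor that contains it, if there is one, at most $n$ bags remain. Introduce a variable for each tuple over each bag. Write equations saying that adjacent bags have the same marginal on their intersection, and that each input relation is the marginal of a chosen bag that contains its hyperedge. The size is at most $2(n+2^n)T$.

The intersection of two bags lies in every bag on the path between them. Hence, in a solution, any two bag relations agree on their common attributes. By (F1), the input parts of the solutions are exactly the globally consistent collections over $\K^*$. Now apply (F3).
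\end{proof}

\subsection{From Monoids to the Real Numbers}

The lower bound uses only supports. The \emph{input support} of a solution is the set of input tuples $\beta$ with $x_\beta\neq0$. For $t\in J$, let $D_t=\{t[X]:X\in H\}$. Over a given monoid, a system is \emph{complete} if each $D_t$ is the input support of a solution. It is \emph{sound} if the input support of every solution is empty or contains some $D_t$. A test up to a cover that preserves supports is complete and sound over $\K^*$.

We use the same terms for \emph{linear systems}. These consist of homogeneous linear equations with arbitrary real coefficients, to be solved in $\R^{\geq0}$. An inequality costs one slack variable.

\begin{lemma}\label{lem:transfer}
If a system $\Phi$ of size $S$ is complete and sound over a positive commutative monoid $\M$, then there is a complete and sound linear system with at most $2S$ variables.
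\end{lemma}

\begin{proof}
Suppose first that $\M$ has an element $e\neq0$ with $e+e=e$. Then a set of variables is the support of a solution if and only if it meets both sides or neither side of each equation. Replace each equation $A=B$ by $A\leq NB$ and $B\leq NA$, where $N$ bounds the number of summands on a side. The real solutions of these inequalities have the same supports, and we have added two slack variables per equation.

Suppose now that there is no such $e$. We read systems also over $\R^{\geq0}$. Their coefficients are integers, so every real solution has the same support as some integer solution. Put $\Phi_0=\Phi$. Let $Z_i$ be the largest support of a real solution of $\Phi_i$ whose inputs are zero; it exists because solutions can be added. Obtain $\Phi_{i+1}$ by deleting the variables in $Z_i$ and all equations that mention them. A \emph{$j$-chain} is a sequence $u_0,\ldots,u_j$ of non-zero elements of $\M$ with $u_i+u_{i+1}=u_i$ for $i<j$. Each element of a chain absorbs all later ones.

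\emph{If there is a $j$-chain, then $\Phi_j$ is sound over $\R^{\geq0}$.} Let $y^j$ be an integer solution of $\Phi_j$. For $i<j$, let $y^i$ be an integer solution of $\Phi_i$ with support $Z_i$. Extend these vectors by zeros and consider the assignment $\sum_{i\leq j}y^iu_i$ in $\M$. Only $y^j$ contributes to an equation of $\Phi_j$. In an equation deleted at step $i<j$, the vectors before $y^i$ contribute nothing, and $y^i$ contributes the same positive multiple of $u_i$ to both sides. This multiple absorbs the later contributions. So we have a solution of $\Phi$ with the same input support as $y^j$, and soundness follows.

\emph{If there is a $j$-chain and $\Phi_j$ is not complete over $\R^{\geq0}$, then there is a $(j+1)$-chain and $Z_j\neq\emptyset$.} Choose $t$ such that $D_t$ is not the input support of a real solution of $\Phi_j$. The same holds for each $\Phi_i$ with $i\leq j$, since solutions restrict. Set the inputs outside $D_t$ to zero. By soundness, every real solution of $\Phi_i$ now has all inputs zero, and so it vanishes outside $Z_i$. By Farkas' Lemma, some integer combination of the equations of $\Phi_i$ reads $P_i=0$, where $P_i$ is a sum of variables that contains every remaining variable outside $Z_i$. Adding up the equations without cancelling, with sides exchanged for negative multipliers, gives an equation
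\[
W_i+P_i=W_i,
\]
where $W_i$ is a sum of variables of $\Phi_i$.

Evaluate these equations at a solution of $\Phi$ in $\M$ with input support $D_t$. Let $p_i$ be the value of $P_i$, and let $s_i\neq0$ be the sum of the values of all variables of $\Phi_i$. For a large integer $N$ and all $i\leq j$ we obtain
\[
Ns_i+p_i=Ns_i\qquad\text{and}\qquad s_{i+1}\sqsubseteq p_i .
\]
Hence $Ns_0,Np_0,\ldots,Np_j$ is a $(j+1)$-chain. If $Z_j$ were empty, then $s_{j+1}=s_j$, so $p_j=s_j+z$ for some $z$. The element $a=Ns_j$ would satisfy $a+a+Nz=a$, and $e=a+Nz$ would be non-zero with $e+e=e$. Thus $Z_j\neq\emptyset$.

A $0$-chain exists and there are finitely many variables. Therefore some $\Phi_j$ is both sound and complete over $\R^{\geq0}$.
\end{proof}

By this lemma, Theorem~\ref{thm:main}(2) follows from the next theorem, whose proof occupies Sections~\ref{sec:tools} and~\ref{sec:lower}.

\begin{theorem}\label{thm:real}
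For every $n$ there is $c'_n>0$ such that, for every schema with $n$ attributes, finite domains, and table size $T\geq2$, every complete and sound linear system has at least $c'_nT/\log^{3n}T$ variables.
\end{theorem}

\section{Local Patterns and Their Cancellation}\label{sec:tools}

Throughout this section, $T\geq2$ and all hyperedges are small.

\subsection{A Locally Consistent Pattern}

The first lemma is a form of Tseitin's construction~\cite{Tse68}. Its combination with the theorem of Seymour and Thomas follows Atserias, Bulatov, and Dalmau~\cite{ABD07}. The representation of local distributions by one signed function appears in~\cite{AB11}. For $\nu:\Sigma^V\to\R$, let $\nu_I:\Sigma^I\to\R$ be its average over the coordinates outside $I$.

\begin{lemma}\label{lem:pattern}
Let $k$ be a prime and let $\Sigma=\mathbb Z_k^V$. There is a function $\nu:\Sigma^V\to\mathbb Z[1/k]$ with average $1$ such that
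\begin{enumerate}\itemsep=0pt
\item $\nu_I\geq0$ for every small $I$;
\item for every $z\in\Sigma^V$ there is a hyperedge $X$ with $\nu_X(z_X)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G$ be the primal graph. Give $v$ the weight $1+\lfloor A\log|\Dom(v)|\rfloor$, with $A$ so large that every small set is lighter than every large set. Let $m$ be the largest weight of a small set. Form $G'$ by replacing each $v$ by a clique whose size is the weight of $v$, and joining the cliques of adjacent attributes completely. A tree decomposition of $G'$ yields one of $G$: keep $v$ in a bag if the bag contains its whole clique. One of the resulting bags is large, so the original decomposition has a bag with more than $m$ vertices. Hence $G'$ has treewidth at least $m$. Applying the theorem of Seymour and Thomas to unions of these cliques, we get a component $C(I)$ of $G-I$ for each small $I$, with $C(I')\subseteq C(I)$ whenever $I\subseteq I'$.

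A \emph{flow} is a map $x:V\times V\to\mathbb Z_k$ that vanishes outside the edges of $G$ and satisfies $x(u,v)=-x(v,u)$. It gives $v$ the color $z_v=x(v,\cdot)$ and the \emph{outflow} $\sum_ux(v,u)$. Fix $u_0\in C(\emptyset)$. For small $I$, pick $u\in C(I)$ and take a uniformly random flow with outflow vector $\mathbf 1_{u_0}-\mathbf 1_u$. Such flows exist because $C(\emptyset)$ is connected. Let $\phi_I$ be the density of $(z_v)_{v\in I}$ with respect to the uniform distribution. It is integer-valued, since this random vector is uniform on an affine subspace.

Adding a unit flow along a path inside $C(I)$ changes no color in $I$. Hence $\phi_I$ does not depend on $u$. For small sets $I\subseteq I'$ we may use the same $u$, so $\phi_I$ is the average of $\phi_{I'}$ over $I'\setminus I$. Put $\nu=\sum_{U\text{ small}}\phi_U^{=U}$. For small $I$,
\[
\nu_I=\sum_{U\subseteq I}\phi_U^{=U}=\sum_{U\subseteq I}\phi_I^{=U}=\phi_I\geq0 .
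\]
Finally, suppose that $\phi_X(z_X)>0$ for all hyperedges $X$. Then the colors $z_v$ are the rows of a flow. Its outflow vector is $\mathbf 1_{u_0}$, because $C(X)$ is disjoint from $X$. But the outflows of a flow add up to zero.
\end{proof}

Until Section~\ref{sec:span} we take $k=2$, so $\sigma=2^n$ and all characters take the values $\pm1$. Let $\Gamma=\max|\nu|$. A small tuple $\alpha\in\Tup(I)$ is \emph{forbidden} by a coloring $g$ if $\nu_I(g(\alpha))=0$. By part~(1), every small extension of a forbidden tuple is forbidden. By part~(2), every $D_t$ has a forbidden member.

Call a function $a:J\times\Sigma^V\to\R$ \emph{centered} if each $a(t,\cdot)$ is centered in all $n$ coordinates. We now express the contribution of a forbidden tuple by few centered functions that do not depend on the coloring.

Let $\alpha\in\Tup(I)$ be small, and let $q:J\to\R$ vanish on the tuples that do not extend $\alpha$. Fix a non-trivial character $\chi_0$ of $\Sigma$. The \emph{support} of a character of $\Sigma^V$ is the set of attributes on which it depends. For each character $\chi$ whose support $U$ is disjoint from $I$ and makes $I\cup U$ large, and for each $\beta\in\Tup(V\setminus U)$ extending $\alpha$, define
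\[
a_{\chi,\beta}(t,z)=q(t)\,[\beta\subseteq t]\;\chi(z)\prod_{v\notin U}\chi_0(z_v).
\]
Here square brackets denote the $0$-$1$ truth value. Let $\mathcal A(q,\alpha)$ be this indexed family.

\begin{lemma}\label{lem:family}
The family $\mathcal A(q,\alpha)$ consists of at most $\sigma^n|J|/T$ centered functions. If $g$ forbids $\alpha$, then $t\mapsto q(t)\nu(g(t))$ is a linear combination of the functions $t\mapsto a_{\chi,\beta}(t,g(t))$, with coefficients of absolute value at most $\Gamma$.
\end{lemma}

\begin{proof}
Each $a_{\chi,\beta}$ has a non-trivial character in every coordinate, so it is centered. For each $\chi$ there are $|J|/|\Tup(I\cup U)|\leq|J|/T$ choices of $\beta$.

Expand $\nu(g(\alpha),\cdot)$ in the characters of $\Sigma^{V\setminus I}$. If $U\subseteq V\setminus I$ and $I\cup U$ is small, then $\nu_{I\cup U}(g(\alpha),\cdot)$ is non-negative with average zero, so it vanishes. Thus only characters with $I\cup U$ large occur. Split each term $q(t)\chi(g(t))$ according to $\beta=t[V\setminus U]$. On the extensions of $\beta$, the extra factor in $a_{\chi,\beta}(t,g(t))$ is a non-zero constant, namely $\pm1$, and we divide by it.
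\end{proof}

\subsection{The Cancellation Lemma}

We want to make the sums $\sum_ta_j(t,g(t))$ vanish by slightly changing the weights of the tuples $t$. A random coloring has only $|\Omega|$ independent coordinates, while the number of sums will be almost $|J|$. The next lemma shows that this is possible nonetheless. The error $\lambda$ is arbitrary and does not enter the bound on the corrections. The numbers $\ell_t$ are averaged leverage scores. Expressing one row through a random sample of the others is an idea familiar from~\cite{Cla95,CLM15}.

\begin{lemma}\label{lem:cancel}
Let $b>2$, let $p=1/(2\sigma b)$, and let $\lambda>0$. To each family $a=(a_j)$ of centered functions, over a fixed finite index set, one can assign numbers $\ell_t\geq0$ for $t\in J$ that depend continuously on $a$ and satisfy the following.
\begin{enumerate}\itemsep=0pt
\item If $a_j(t,\cdot)=0$ for all $j$, then $\ell_t=0$.
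\item If at most $r$ of the $a_j$ are non-zero, then $\sum_t\ell_t\leq r(\sigma/p)^n$.
\item There are functions $\xi_t:\Sigma^\Omega\to\R$ with $\norm{\xi_t}_b^2\leq(2/p)^n\ell_t$ such that, for all $g$ and $j$,
\[
\Big|\sum_{t\in J}(1-\xi_t(g))\,a_j(t,g(t))\Big|\leq2^n|J|\lambda .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{partial coloring} is a map from a subset of $\Omega$ to $\Sigma$. If $f$ colors all values of $t$, let $f-t$ be the result of erasing their colors. Let $R\subseteq\Omega$ contain each value independently with probability $p$, and let $\mu$ be the distribution of a uniformly random coloring of $R$. A partial coloring with $m$ colored values has probability $\mu_m=(p/\sigma)^m(1-p)^{|\Omega|-m}$.

\emph{The matrix.} Define a matrix $M$ as follows. Its rows are the pairs $(t,h)$, where $t\in J$ and $h$ is a partial coloring that colors no value of $t$. Its columns are the pairs $(j,f)$, where $f$ is any partial coloring. The entry is $a_j(t,f(t))$ if $f$ colors all values of $t$ and $f-t=h$, and zero otherwise. Note that a row does not record the colors of its own tuple. Put
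\[
L=(MM^{\mathrm T}+\lambda^2\Id)^{-1}MM^{\mathrm T},\qquad
\ell_t=\sum_h\mu(h)\,L[(t,h),(t,h)].
\]
The matrix $L$ is symmetric, has eigenvalues in $[0,1]$, and is continuous in $a$. The operator norm of $M^{\mathrm T}(\Id-L)$ is at most $\sup_{x\geq0}x\lambda^2/(x^2+\lambda^2)\leq\lambda$. A zero row of $M$ gives a zero row of $L$, which proves~(1).

The matrix $M$ is block diagonal. Its block $M_m$ has the rows in which $h$ colors $m$ values and the columns in which $f$ colors $m+n$ values. Let $N_m$ be the number of partial colorings with $m$ colored values. Then
\begin{equation}\label{eq:rank}
\sum_m\mu_m\operatorname{rank}M_m\leq\sum_m(\sigma/p)^n\mu_{m+n}\cdot rN_{m+n}\leq r(\sigma/p)^n .
\end{equation}
The trace of the corresponding block of $L$ is at most the rank of $M_m$. This proves~(2).

\emph{An identity for one tuple.} Fix a row $(t,h)$, and let $R$ be the set of values colored by $h$. For $z\in\Sigma^V$, let $f_z$ extend $h$ by giving $t$ the pattern $z$. Compare $M^{\mathrm T}$ and $M^{\mathrm T}L$ at the position $((j,f_z),(t,h))$. Up to an error of at most $\lambda$,
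\begin{equation}\label{eq:raw}
a_j(t,z)=\sum_{t'\in J,\ t'\subseteq R\cup t}L[(t',f_z-t'),(t,h)]\cdot a_j(t',f_z(t')).
\end{equation}
For a given $t'$, let $D$ be the set of attributes at which $t'$ differs from $t$, that is, at which its value lies in $R$. The first factor of the summand depends on $z$ only through $z_D$, since the other colors of $t$ have been erased. The second factor depends only on $z_{V\setminus D}$, and is centered in each of these coordinates.

Apply $\prod_{v\in V}(\Id-\E_v)$ to~\eqref{eq:raw}. The left side and the second factors do not change. The first factor is replaced by its component on $D$, which we call $\gamma^h_{t,t'}(z)$. Thus, up to an error of at most $2^n\lambda$,
\begin{equation}\label{eq:centered}
a_j(t,z)=\sum_{t'\in J,\ t'\subseteq R\cup t}\gamma^h_{t,t'}(z)\cdot a_j(t',f_z(t')),
\end{equation}
where $\gamma^h_{t,t'}$ depends only on $z_D$ and is centered in each coordinate of $D$.

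\emph{The corrections.} For a coloring $g$ and a set $R$, put
\[
F_{R,t'}(g)=\sum_{t:\ t\cap R=\emptyset,\ t'\subseteq R\cup t}\gamma^{g|R}_{t,t'}(g(t)),
\qquad \xi_{t'}=(1-p)^{-n}\,\E_RF_{R,t'} .
\]
Use~\eqref{eq:centered} with $h=g|R$ and $z=g(t)$, sum over the $t$ disjoint from $R$, and average over $R$. Each $t$ is disjoint from $R$ with probability $(1-p)^n$. Dividing by this number gives the displayed inequality in~(3).

\emph{The second moment.} Fix $t'$ and write $F_R=F_{R,t'}$. Given $R$ and $h=g|R$, the summand of $F_R$ indexed by $t$ depends only on the colors of $t\setminus t'$, and is centered in each of them. These sets are distinct for distinct $t$, so the summands are orthogonal. Taking a component does not increase the $2$-norm, and $\mu(f_z-t')=\mu(h)$. Therefore
\begin{align*}
\E_R\norm{F_R}_2^2
&\leq\sum_{(t,h)}\mu(h)\,\E_z\,L[(t',f_z-t'),(t,h)]^2\\
&\leq\sum_{h'}\mu(h')\sum_{(t,h)}L[(t',h'),(t,h)]^2\ \leq\ \ell_{t'} .
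\end{align*}
The first sum is over the rows $(t,h)$ for which $f_z$ colors $t'$. The last inequality holds because the diagonal of $L^2$ is at most that of $L$.

\emph{Higher moments.} Each summand of $F_R$ depends on the colors of $R$ and of at most $n$ other values. Hence $F_R^{=B}=0$ unless $|B\setminus R|\leq n$. For a fixed $B\subseteq\Omega$, this event has probability at most $2^{|B|}p^{|B|-n}$. By the Cauchy--Schwarz inequality,
\[
\norm{(\E_RF_R)^{=B}}_2^2\leq p^{-n}(2p)^{|B|}\,\E_R\norm{F_R^{=B}}_2^2 .
\]
Since $2p\sigma b=1$, inequality~\eqref{eq:hyper} gives $\norm{\E_RF_R}_b^2\leq p^{-n}\ell_{t'}$. Finally $(1-p)^2\geq1/2$, so $\norm{\xi_{t'}}_b^2\leq(2/p)^n\ell_{t'}$.
\end{proof}

\subsection{Decomposition into Few Spread Pieces}

The next lemma splits non-negative functions into pieces that are fixed on a small tuple and spread out elsewhere, in the spirit of~\cite{GLM16,KMR17}. It also lowers the weights of a few tuples until all leverage scores are small, in the spirit of~\cite{CLM15}. The pieces depend on the weights and the scores depend on the pieces, so we find them together as a fixed point.

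Let $y_1,\ldots,y_S:J\to\R^{\geq0}$. Let $Q$ be the compact convex set of families $q=(q_{i,\alpha})$, indexed by $i\leq S$ and small tuples $\alpha$, such that $0\leq q_{i,\alpha}(t)\leq y_i(t)[\alpha\subseteq t]$ for all $t\in J$. We call the functions $q_{i,\alpha}$ \emph{pieces}.

\begin{lemma}\label{lem:pieces}
Let $s\geq2$, let $\tau,\lambda>0$, and put $P=(1+2sn)^n$. For $t\in J$, let $\ell_t:Q\to\R^{\geq0}$ be a continuous function that vanishes whenever all pieces vanish at $t$. Then there are $q\in Q$ and $w:J\to[0,1]$ such that
\begin{enumerate}\itemsep=0pt
\item $wy_i=\sum_\alpha q_{i,\alpha}$ for every $i$;
\item $q_{i,\alpha}(\beta)\leq s^{|\alpha|-|\beta|}(\norm{q_{i,\alpha}}+\lambda)$ for every piece and every tuple $\beta\supsetneq\alpha$;
\item $\ell_t(q)\leq\tau$ for every $t$;
\item at most $SP$ pieces are non-zero;
\item $w(t)=1$ for all but at most $SP|J|/T+(2/\tau)\sum_t\ell_t(q)$ tuples $t$.
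\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho$ be $0$ on $[0,1/2]$, $1$ on $[1,\infty)$, and linear in between. Given $q\in Q$, define, for small $\alpha$ and $\beta\supsetneq\alpha$,
\[
c_i(\alpha,\beta)=\frac{s^{|\beta|-|\alpha|}\,q_{i,\alpha}(\beta)}{\norm{q_{i,\alpha}}+\lambda}.
\]
Put $e_i(\emptyset)=1$. For $\beta\neq\emptyset$, let $e_i(\beta)$ be the maximum of $\rho(c_i(\alpha,\beta))$ over the small $\alpha\subsetneq\beta$. Define
\begin{align*}
w(t)&=\big(1-\rho(\ell_t(q)/\tau)\big)\prod_i\ \prod_{\beta\subseteq t,\ \beta\text{ large}}(1-e_i(\beta)),\\
u_i(\alpha,t)&=[\alpha\subseteq t]\;e_i(\alpha)\prod_{\alpha\subsetneq\beta\subseteq t,\ \beta\text{ small}}(1-e_i(\beta)).
\end{align*}
A maximal small $\alpha\subseteq t$ with $e_i(\alpha)>0$ has $u_i(\alpha,t)>0$. Hence
\[
\hat q_{i,\alpha}(t)=w(t)\,y_i(t)\,\frac{u_i(\alpha,t)}{\sum_{\alpha'\text{ small}}u_i(\alpha',t)}
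\]
defines a continuous map $q\mapsto\hat q$ from $Q$ to itself. By Brouwer's theorem it has a fixed point $q$. This point satisfies~(1).

Suppose that $c_i(\alpha,\beta)\geq1$. Then $e_i(\beta)=1$. For each $t\supseteq\beta$, we get $u_i(\alpha,t)=0$ if $\beta$ is small, and $w(t)=0$ if $\beta$ is large. So $q_{i,\alpha}(\beta)=0$, a contradiction. This proves~(2). Similarly, $\ell_t(q)\geq\tau$ would give $w(t)=0$ and hence $\ell_t(q)=0$. This proves~(3).

Fix $i$ and call $\beta$ \emph{active} if $e_i(\beta)>0$. If $q_{i,\alpha}\neq0$, then $\alpha$ is active. It follows that each active $\beta$ ends a sequence $\emptyset=\alpha_0\subsetneq\cdots\subsetneq\alpha_m=\beta$ with $c_i(\alpha_{j-1},\alpha_j)>1/2$ for all $j$. Tuples over the same attributes have disjoint sets of extensions. So, given $\alpha_{j-1}$ and the attributes of $\alpha_j$, there are at most $2s^{|\alpha_j|-|\alpha_{j-1}|}$ choices of $\alpha_j$. At most $n^{|U|}$ increasing sequences of attribute sets lead from $\emptyset$ to a given $U$. Thus there are at most $\sum_{U\subseteq V}(2sn)^{|U|}=P$ active tuples, which proves~(4).

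If $w(t)<1$, then $\ell_t(q)>\tau/2$ or $t$ extends a large tuple that is active for some $i$. A large tuple has at most $|J|/T$ extensions in $J$. This proves~(5).
\end{proof}

\section{Junction Trees are Nearly Optimal}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Let $S$ be the number of variables. If some hyperedge is large, then there are at least $T$ inputs. So assume that all hyperedges are small. Suppose that $S<c'_nT/\log^{3n}T$, where $c'_n\leq1$ is chosen below. For $t\in J$, let $Y^t$ be a solution with input support $D_t$, scaled so that its inputs add up to $1$. Let $y_i(t)$ be its $i$-th coordinate. We construct a linear combination of the $Y^t$ that violates soundness.

\emph{Parameters.} Take $\nu$ from Lemma~\ref{lem:pattern}. Let $\kappa\leq1$ be the least positive value of any $\nu_I$ with $I$ small. The required properties of $\nu$ involve only the hypergraph and the family of small sets, and for given $n$ there are finitely many of these. Hence we may take $\Gamma$ and $1/\kappa$ to be bounded in terms of $n$. Put
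\[
\varepsilon=\frac{\kappa}{8\Gamma},\quad
b=\log(2^{n+3}\Gamma T^{n+1}),\quad
p=\frac1{2\sigma b},\quad
s=\frac{4\sigma b}{\varepsilon^2},\quad
\tau=\frac{\varepsilon^2}{4}\Big(\frac p2\Big)^n .
\]
Fix $\lambda>0$. Below, $O(\lambda)$ hides factors that may depend on the schema, the domains, and $S$, but not on $\lambda$.

\emph{Pieces.} For $q\in Q$, let $\ell_t(q)$ be the numbers that Lemma~\ref{lem:cancel} assigns to the disjoint union of the families $\mathcal A(q_{i,\alpha},\alpha)$. They satisfy the hypothesis of Lemma~\ref{lem:pieces}. Take $q$ and $w$ from that lemma, and the corresponding $\xi_t$ from Lemma~\ref{lem:cancel}. At most $SP\sigma^n|J|/T$ functions in the union are non-zero. So the fraction of tuples with $w(t)<1$ is at most
\[
\frac{SP}{T}\Big(1+\frac2\tau\Big(\frac{\sigma^2}p\Big)^n\Big).
\]
Each of $P$, $1/\tau$, and $p^{-n}$ is at most $\log^nT$ times a factor that depends only on $n$. We choose $c'_n$ so that this fraction is at most $\varepsilon$.

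\emph{A good coloring.} For a piece with $\alpha\in\Tup(I)$, put
\[
Z_{i,\alpha}(g)=\sum_tq_{i,\alpha}(t)\big(\nu(g(t))-\nu_I(g(\alpha))\big).
\]
We claim that some coloring $g$ satisfies, for all $t$, $i$, and $\alpha$,
\begin{equation}\label{eq:good}
|\xi_t(g)|\leq\varepsilon,\qquad
|Z_{i,\alpha}(g)|\leq\varepsilon\Gamma(\norm{q_{i,\alpha}}+\lambda),\qquad
\sum_{t\in J}\nu(g(t))\geq|J|/2 .
\end{equation}
We have $\norm{\xi_t}_b\leq\varepsilon/2$ by the choice of $\tau$. To bound $Z_{i,\alpha}$, condition on $g(\alpha)$ and write $\psi=\nu(g(\alpha),\cdot)$. The components of $Z_{i,\alpha}$ are then the functions $q_{i,\alpha}(\beta)\psi^{=U}(g(\beta\setminus\alpha))$, for non-empty $U\subseteq V\setminus I$ and $\beta\in\Tup(I\cup U)$ extending $\alpha$. By Lemma~\ref{lem:pieces}(2), for each $U$,
\[
\sum_\beta q_{i,\alpha}(\beta)^2\leq s^{-|U|}(\norm{q_{i,\alpha}}+\lambda)^2 .
\]
Since $\sum_U\norm{\psi^{=U}}_2^2\leq\Gamma^2$ and $\sigma b/s=\varepsilon^2/4$, inequality~\eqref{eq:hyper} gives $\norm{Z_{i,\alpha}}_b\leq(\varepsilon/2)\Gamma(\norm{q_{i,\alpha}}+\lambda)$.

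By Markov's inequality, each condition of the first two kinds in~\eqref{eq:good} fails with probability at most $2^{-b}$. As $|J|\leq T^n$ and $S\leq T$, there are at most $|J|+2^nS|J|\leq2^{n+1}T^{n+1}$ such conditions. So one of them fails with probability at most $1/(4\Gamma)$. The average of $\nu(g(t))$ over $t$ has expectation $1$ and is at most $\Gamma$. So the third condition holds with probability at least $1/(2\Gamma)$. The claim follows.

\emph{The signed combination.} Fix such a $g$ and put
\[
\omega(t)=w(t)\,(1-\xi_t(g))\,\nu(g(t)),\qquad Y=\sum_t\omega(t)Y^t .
\]
The vector $Y$ satisfies the equations of the system. The factor $w(t)(1-\xi_t(g))$ is within $\varepsilon$ of $1$ if $w(t)=1$, and within $1$ of it otherwise. Hence the inputs of $Y$ add up to
\begin{equation}\label{eq:mass}
\sum_t\omega(t)\geq|J|(1/2-2\varepsilon\Gamma)\geq|J|/4 .
\end{equation}
By Lemma~\ref{lem:pieces}(1), we have $Y_i=\sum_\alpha Y_{i,\alpha}$, where
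\[
Y_{i,\alpha}=\sum_t(1-\xi_t(g))\,q_{i,\alpha}(t)\,\nu(g(t)).
\]
If $\alpha$ is forbidden, then $|Y_{i,\alpha}|=O(\lambda)$ by Lemmas~\ref{lem:family} and~\ref{lem:cancel}(3). Otherwise $\nu_I(g(\alpha))\geq\kappa$, and~\eqref{eq:good} gives
\[
Y_{i,\alpha}\geq(\kappa-2\varepsilon\Gamma)\norm{q_{i,\alpha}}-\varepsilon\Gamma\lambda\geq-\lambda .
\]
Thus $Y_i\geq-O(\lambda)$ for every $i$.

Now let the $i$-th variable be an input $x_\beta$ with $\beta$ forbidden. All its pieces vanish outside the extensions of $\beta$. If $\beta\subseteq\alpha$, then $\alpha$ is forbidden. If $\beta\not\subseteq\alpha$ and $q_{i,\alpha}\neq0$, then $\alpha\cup\beta$ is a tuple that properly extends $\alpha$, so
\[
\norm{q_{i,\alpha}}=q_{i,\alpha}(\alpha\cup\beta)\leq(\norm{q_{i,\alpha}}+\lambda)/2,
\]
and $\norm{q_{i,\alpha}}\leq\lambda$. In both cases $|Y_{i,\alpha}|=O(\lambda)$. Hence $|Y_i|=O(\lambda)$.

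\emph{The limit.} Let $\lambda$ tend to $0$. There are finitely many colorings, and $|\omega(t)|\leq2\Gamma$. So, along a subsequence, $g$ is constant and $\omega$ converges. The limit of $Y$ satisfies the equations, is non-negative, and vanishes on all forbidden inputs. Its input support is non-empty by~\eqref{eq:mass}. It contains no $D_t$, because each $D_t$ has a forbidden member. This contradicts soundness.
\end{proof}

This also completes the proof of Theorem~\ref{thm:main}.

\section{Consequences}

In this section the hypergraph is fixed, and asymptotic notation may depend on it.

\subsection{Acyclicity and Tests of Linear Size}

\begin{corollary}
Let $\K$ be a positive commutative monoid, let $H$ have $n$ attributes, and let $N$ denote the number of input tuples.
\begin{enumerate}\itemsep=0pt
\item If $H$ is acyclic, then for all finite domains it has an exact test of size $O(N)$ up to the free cover of $\K$.
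\item If $H$ is cyclic, then there are finite domains, with $N$ arbitrarily large, for which every test up to a cover that preserves supports has size at least $N^{n/(n-1)-o(1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $H$ is acyclic, then $T\leq N$. Otherwise, by~\cite[Theorem~1 and Lemma~3]{AK23}, there is a set $W$ of $m\geq3$ attributes such that the maximal intersections of hyperedges with $W$ are either the edges of a cycle or all subsets of size $m-1$. Give $d$ values to each attribute in $W$ and one value to the others. In the first case $N=O(d^2)$ and $T\geq d^3$. In the second case $N=O(d^{m-1})$ and $T\geq d^m$, since $W$ is a clique. Now apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Monotone Linear Programs}

A \emph{monotone linear program}, called a max-right gate in~\cite{OP19}, is given by real matrices $A,B$ and real vectors $b,c$, with $B\geq0$. It accepts a Boolean vector $x$ if some $u\geq0$ satisfies $Au\leq b+Bx$ and $c\cdot u>0$. Its size is the number of rows plus the number of columns of $A$. The \emph{colored subgraph problem} of a graph $H$ asks whether a given set of input tuples contains some $D_t$.

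\begin{corollary}\label{cor:mlp}
Let $H$ be a fixed graph with $n$ vertices, none isolated, and treewidth $k\geq2$. With domains of size $d$, the smallest monotone linear program for the colored subgraph problem of $H$ has size $O(d^{k+1})$ and $\Omega(d^{k+1}/\log^{3n}d)$.
\end{corollary}

\begin{proof}
For the upper bound, use the junction tree equations, bound each marginal on an edge by the corresponding input, and maximize the total weight.

For the lower bound, choose an accepting $u$ for each $D_t$, and let $\eta>0$ be the least of the values $c\cdot u$. Consider the linear system
\[
|H|\,u_0=\sum_\beta x_\beta,\qquad x_\beta\leq u_0\ \text{ for all }\beta,\qquad Au\leq bu_0+Bx,\qquad c\cdot u\geq\eta u_0,
\]
where $|H|$ is the number of edges. It is complete. A solution with non-empty input support $D$ can be scaled so that $u_0=1$. Then $x$ is at most the indicator vector of $D$, so the program accepts $D$. Thus the system is sound. Its number of variables is the size of the program plus $O(d^2)$, and Theorem~\ref{thm:real} applies with $T=d^{k+1}\geq d^3$.
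\end{proof}

Fixing inputs does not increase the size of a program. Restricting to $k$-partite graphs therefore shows that, for fixed $k\geq3$, detecting a $k$-clique in an $N$-vertex graph requires size $\Omega(N^k/\log^{3k}N)$. One variable per $k$-set gives size $O(N^k)$.

\subsection{Monotone Span Programs}\label{sec:span}

A \emph{monotone span program} of size $S$ over a field $\mathbb F$ consists of vectors $m_1,\ldots,m_S$, labelled by input tuples $\beta_1,\ldots,\beta_S$, and a target vector $e\neq0$. It accepts a set $D$ if $e$ is spanned by the vectors with labels in $D$. Positivity plays no role here, and the logarithmic factor disappears.

\begin{theorem}\label{thm:span}
Let $H$ be a schema with $n$ attributes, finite domains, and table size $T$, all of whose hyperedges are small. Over every field, a monotone span program that accepts exactly the sets containing some $D_t$ has size at least $T/(4\cdot9^n)^n$.
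\end{theorem}

\begin{proof}
Extending the field does not affect acceptance, so assume that $\mathbb F$ is algebraically closed. Use Lemma~\ref{lem:pattern} with $k\in\{2,3\}$ different from the characteristic. Then $\sigma=k^n$ is invertible in $\mathbb F$, so $\nu$, averages, and characters can all be read in $\mathbb F$. Forbidden tuples are still defined by the rational values of $\nu$. Lemma~\ref{lem:family} holds with the same proof, apart from the bound on the coefficients.

For each $t$, write $e=\sum_iq_i(t)m_i$ with $q_i(t)=0$ unless $\beta_i\subseteq t$. For each coloring $g$, the program rejects the set of input tuples that are not forbidden. So some linear functional is $1$ on $e$ and $0$ on the vectors with such labels. Applying it shows that the constant function $1$ on $J$ is a linear combination of the $q_i$ with $\beta_i$ forbidden.

Form the matrix $M$ in the proof of Lemma~\ref{lem:cancel} from the families $\mathcal A(q_i,\beta_i)$. They have $r\leq S\sigma^n|J|/T$ members in total. Inequality~\eqref{eq:rank} holds over every field and for every $p\in(0,1)$; take $p=1/2$. If the rows of $M$ are independent, then its left side is $\sum_{(t,h)}\mu(h)=2^{-n}|J|$. This gives $S\geq T/(4\sigma^2)^n$, as required.

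Suppose instead that some row $(t,h)$ is a linear combination of the others. Use the coefficients of this combination in place of the entries of $L$. Then~\eqref{eq:raw} and~\eqref{eq:centered} hold exactly, and the term $t'=t$ is absent. Given $z$, extend $f_z$ to a coloring $g$. By Lemma~\ref{lem:family} and the second paragraph, the function $t'\mapsto\nu(g(t'))$ is a linear combination of the functions $t'\mapsto a_j(t',g(t'))$. Hence, for every $z$,
\[
\nu(z)=\sum_{t'\neq t}\gamma^h_{t,t'}(z)\,\nu(f_z(t')).
\]
In each summand, the first factor is centered in a coordinate on which the second does not depend. Averaging over $z$ gives $1=0$, a contradiction.
\end{proof}

Take $H$ to be the complete graph on $k\geq3$ vertices. It follows that the smallest monotone span program for $k$-clique on $N$ vertices has size $\Theta(N^k)$ over every field. The upper bound comes from the disjunctive normal form.

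\section{Concluding Remarks}

For a fixed schema and any finite domains, we determined the size of the smallest consistency test up to the free cover within a polylogarithmic factor. It is the size of a junction tree, whatever the positive commutative monoid. We close with three questions that the proof leaves open.

Our inputs range over all tuples of the domains. What is the right bound when the supports are confined in advance to given sparse relations? Lemma~\ref{lem:family} uses the product structure of $J$, so the argument does not transfer directly.

Can the polylogarithmic factor in Theorem~\ref{thm:main} be removed, as it is in Theorem~\ref{thm:span}?

Finally, does the lower bound hold for covers that do not preserve supports? For such covers, an input that represents zero may carry a non-zero annotation, and Lemma~\ref{lem:transfer} does not apply.

\begin{thebibliography}{BFMY83}\itemsep=0pt

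\bibitem[AB87]{AB87} N.~Alon and R.~B. Boppana. The monotone circuit complexity of Boolean functions. \emph{Combinatorica}, 7(1):1--22, 1987.

\bibitem[AB11]{AB11} S.~Abramsky and A.~Brandenburger. The sheaf-theoretic structure of non-locality and contextuality. \emph{New J. Phys.}, 13:113036, 2011.

\bibitem[ABD07]{ABD07} A.~Atserias, A.~Bulatov, and V.~Dalmau. On the power of $k$-consistency. In \emph{ICALP}, 2007.

\bibitem[AFH$^+$19]{AFH19} P.~Aboulker, S.~Fiorini, T.~Huynh, M.~Macchia, and J.~Seif. Extension complexity of the correlation polytope. \emph{Oper. Res. Lett.}, 47(1), 2019.

\bibitem[AK21]{AK21} A.~Atserias and P.~G. Kolaitis. Structure and complexity of bag consistency. In \emph{PODS}, pages 247--259, 2021.

\bibitem[AK23]{AK23} A.~Atserias and P.~G. Kolaitis. Consistency of relations over monoids. arXiv:2312.02023, December 2023.

\bibitem[BFMY83]{BFMY83} C.~Beeri, R.~Fagin, D.~Maier, and M.~Yannakakis. On the desirability of acyclic database schemes. \emph{J. ACM}, 30(3):479--513, 1983.

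\bibitem[BGP97]{BGP97} A.~Beimel, A.~G\'al, and M.~Paterson. Lower bounds for monotone span programs. \emph{Comput. Complexity}, 6(1):29--45, 1997.

\bibitem[Cla95]{Cla95} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 42(2):488--499, 1995.

\bibitem[CLM$^+$15]{CLM15} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015.

\bibitem[CLRS16]{CLRS16} S.~O. Chan, J.~R. Lee, P.~Raghavendra, and D.~Steurer. Approximate constraint satisfaction requires large LP relaxations. \emph{J. ACM}, 63(4), 2016.

\bibitem[FKZ24]{FKZ24} A.~Z. Fan, P.~Koutris, and H.~Zhao. Tight bounds of circuits for sum-product queries. \emph{Proc. ACM Manag. Data}, 2(2), 2024.

\bibitem[GLM$^+$16]{GLM16} M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson, and D.~Zuckerman. Rectangles are nonnegative juntas. \emph{SIAM J. Comput.}, 45(5), 2016.

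\bibitem[Hru20]{Hru20} P.~Hrube\v{s}. On $\epsilon$-sensitive monotone computations. \emph{Comput. Complexity}, 29, 2020.

\bibitem[KMR17]{KMR17} P.~K. Kothari, R.~Meka, and P.~Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In \emph{STOC}, 2017.

\bibitem[KPR22]{KPR22} B.~Komarath, A.~Pandey, and C.~S. Rahul. Monotone arithmetic complexity of graph homomorphism polynomials. In \emph{ICALP}, 2022.

\bibitem[O'D14]{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[OP19]{OP19} M.~de Oliveira Oliveira and P.~Pudl\'ak. Representations of monotone Boolean functions by linear programs. \emph{ACM Trans. Comput. Theory}, 11(4), 2019.

\bibitem[Par26]{Par26} F.~Part. Nonnegative rank bounds for the algebraic monotone calculus. arXiv:2611.01055, 2026.

\bibitem[PR18]{PR18} T.~Pitassi and R.~Robere. Lifting Nullstellensatz to monotone span programs over any field. In \emph{STOC}, 2018.

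\bibitem[She26]{She26} K.~Sheshadri. Exponential lower bounds for DAG-like Lov\'asz--Schrijver proofs with squares. arXiv:2607.23471, 2026.

\bibitem[ST93]{ST93} P.~D. Seymour and R.~Thomas. Graph searching and a min-max theorem for tree-width. \emph{J. Combin. Theory Ser. B}, 58(1):22--33, 1993.

\bibitem[Tse68]{Tse68} G.~S. Tseitin. On the complexity of derivation in propositional calculus. In \emph{Studies in Constructive Mathematics and Mathematical Logic, Part II}, pages 115--125, 1968.

\bibitem[Vor62]{Vor62} N.~N. Vorob'ev. Consistent families of measures and their extensions. \emph{Theory Probab. Appl.}, 7(2):147--163, 1962.

\end{thebibliography}

\end{document}
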